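# Single Crossing Matters: When Deep Ensemble Beats Its Members at Every Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Cao and Luo proved that Deep Ensemble has a lower selective risk than its members on some unspecified interval of small coverages, and they asked for an extension to all coverages. We show that their assumptions cannot give this extension. We then prove it in a model where the members are noisy readings of shared evidence. The ensemble strictly beats a member at every coverage in $(0,1]$ for two classes, and for any number of classes with independent one-vs-all heads. For multiclass softmax outputs, it wins whenever both confidence thresholds are at least $1/2$, and this constant cannot be lowered. The results hold for every ensemble size under a condition on the noise that is also necessary. Gaussian, logistic and Dirichlet noise satisfy it. We also weaken the bounded-density assumption of the original theorem to integrability with the optimal exponent.

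## 1 Introduction

A selective classifier abstains when its confidence is below a threshold. It is judged by its error rate on accepted inputs as a function of the fraction accepted [2]. Deep Ensemble [3] averages the probabilities of independently trained networks, and in experiments it usually lowers this whole curve [1].

Theory explains only one end of the curve. Ding, Cao and Luo [1] observed that the ensemble is rarely very confident on inputs where its members disagree. They deduced that it beats a member at all coverages below some $\phi_0>0$. Their proof compares limits as the threshold tends to 1, so the theorem gives no value for $\phi_0$. They list three open directions: reaching the range $(0,1]$, treating other ensembles, and relaxing the assumptions.

This paper addresses all three. Its contributions are the following.

- We determine how far the original assumptions reach. For $M$ members, a joint density in $L^{M/(M-1)}$ can replace a bounded one, and no smaller exponent works. Even with a bounded density, $\phi_0$ can be arbitrarily small (Proposition 1).
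- Under a shared-evidence model, we prove strict improvement up to an explicit $\phi_0$, which equals 1 for two classes (Theorem 1). For one-vs-all ensembles, we reach every coverage with any number of classes (Theorem 2).
- We prove that neither the noise condition nor the range of thresholds in Theorem 1 can be improved (Theorem 3).

## 2 Preliminary

A sample is a pair $(x,y)$ with $y\in\{1,\dots,K\}$. There are $M\ge2$ members, and member $m$ outputs a probability vector $\boldsymbol\pi_m=(\pi_m^1,\dots,\pi_m^K)$. The ensemble outputs $\boldsymbol\pi_E=\frac1M\sum_m\boldsymbol\pi_m$. As in [1], the subscript $*$ denotes an arbitrary fixed member.

For $i\in\{*,E\}$, the prediction is $f_i=\arg\max_k\pi_i^k$, with a common tie-breaking rule, and the confidence is $\kappa_i=\max_k\pi_i^k$. The *coverage* and *selective risk* at threshold $t$ are
$$\phi_i(t)=P(\kappa_i\ge t),\qquad R_i(t)=P(y\ne f_i\mid\kappa_i\ge t).$$
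Only the joint law of the label and the outputs matters. Thus $P$ may refer to fixed trained members, or it may also average over training.

A hidden variable $a$ marks a sample as *definite* ($a=0$) or *ambiguous* ($a=1$). On definite samples, all members have the same output. The theorem of [1] concerns the case $0<P(a=1)<1$ and assumes the following.

- **(D1)** Given $a=1$, the vector $(\pi_1^k,\dots,\pi_M^k)$ has a bounded density for each $k$.
- **(D2)** $\lim_{t\to1^-}R_*(t\mid a=1)>\lim_{t\to1^-}R_*(t\mid a=0)$.
- **(D3)** Given either value of $a$, the density of $\kappa_*$ has a finite positive limit at 1.

It concludes that, for some $\phi_0>0$, $0<\phi_E(t_E)=\phi_*(t_*)<\phi_0$ implies $R_E(t_E)<R_*(t_*)$.

## 3 Related Work

**Selective Classification.** The closest work is [1], from which we take the division into definite and ambiguous samples. Its appendix gives a numerical lower bound on $\phi_0$. That bound needs a density bound as input and never exceeds $P(a=0)$. We know of no later theorem that extends the comparison to all coverages. Dirichlet laws, one of our examples, have been fitted to ensemble outputs for distillation [4] and for selective classification [5].

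**Analyses of Ensemble Methods.** Theisen et al. [6] show that a competent majority vote errs no more often than its average member, and Kim et al. [7] refine such bounds. Mattei and Garreau [8] show that additional members help for convex losses. For the 0/1 loss, they show that growing a large ensemble helps on some inputs and hurts on others. These results concern classification without rejection.

**Isoperimetry and Comparison of Experiments.** Moore and Shannon [9] showed that the reliability curve of a relay network crosses that of a single relay at most once. Bobkov [10, 11] characterized the log-concave product measures for which half-spaces are extremal under uniform enlargement; see also [12]. For symmetric log-concave location noise, our condition (2) is his criterion, and the non-strict form of (3) is his inequality. Our proof of Lemma 1 follows his tensorization scheme. We carry it out for asymmetric families that need not be location families, as Dirichlet noise requires, and we obtain strictness.

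Comparing decisions through single crossing and quantile coupling is due to Lehmann [13]. Di Tillio, Ottaviani and Sørensen [14] use his order to decide when the largest of several signals is more informative than one signal. Our contribution is the resulting theory for soft voting at equal coverage, together with its limits.

## 4 The Reach of Assumptions on Top Confidence

We first ask what assumptions like (D1)–(D3) can deliver. Proofs are in Appendix A.

**Proposition 1.** *Let $M\ge2$.*

*(a) The theorem of [1] remains true if the densities in (D1) only belong to $L^{M/(M-1)}$.*

*(b) There is a binary problem that satisfies (D2) and (D3), has densities in $L^q$ for every $1\le q<M/(M-1)$, and on which the ensemble is worse than every member at all sufficiently small coverages.*

*(c) For every $\epsilon\in(0,1/2)$, there is a binary problem that satisfies (D1)–(D3) and on which the ensemble is worse than every member at every coverage in $[2\epsilon,1]$.*

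Part (a) contains the original theorem. Part (c) shows that any guarantee at large coverage needs a hypothesis that does not follow from (D1)–(D3). The missing information is how predictions relate to labels *within* the ambiguous samples.

## 5 Analysis

### 5.1 Intuition

Suppose that an input carries evidence $\theta$ for a class and that each member reads $\theta$ with noise. Let $A(\theta)$ and $B(\theta)$ be the probabilities that the ensemble and a member accept the input with that class. At equal coverage, $A$ and $B$ have the same average.

If $A$ crosses $B$ only once, from below, then ensembling moves acceptance from weak evidence to strong evidence. The risk falls, whatever the distribution of $\theta$. A single crossing is guaranteed if $A$ is steeper than $B$ wherever they meet.

The difficulty is that soft voting averages nonlinear functions of the readings, so $A$ has no useful closed form. We show that it suffices to compare slopes for two rules with two members: accept if both accept, and accept if either accepts.

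### 5.2 Assumptions

A *noise family* is a family of positive densities $p_\theta$ on $\mathbb R$, indexed by an open interval $\Theta$, whose score $\ell_\theta(v)=\partial_\theta\log p_\theta(v)$ is strictly increasing in $v$. We require that $p_\theta(v)$ and $\partial_\theta p_\theta(v)$ be jointly continuous, and that $\sup_{\theta\in I}|\partial_\theta p_\theta|$ be integrable for every compact $I\subset\Theta$.

Let $V\sim p_\theta$, and define $q_\theta$ by $P_\theta(V>q_\theta(u))=u$. The *slope profile* is
$$J_\theta(u)=\int_0^u\ell_\theta(q_\theta(w))\,dw .$$
It is continuous and strictly concave on $[0,1]$, and it vanishes at both ends. It satisfies
$$\partial_\theta P_\theta(V>v)=\mathbb E_\theta[\ell_\theta(V)\mathbf 1_{V>v}]=J_\theta\big(P_\theta(V>v)\big).\tag{1}$$

The family satisfies the **pair condition** if, for every $\theta$, both $H=J_\theta$ and $H=J_\theta(1-\cdot)$ obey
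$$H(uw)\le uH(w)+wH(u)\qquad\text{for all }u,w\in[0,1].\tag{2}$$
These inequalities say that the "both" rule and the "either" rule are at least as steep as a single member.

**Assumption 1.** (Shared Evidence Assumption) There are a noise family and increasing bijections $h_1,\dots,h_M:\mathbb R\to(0,1)$, called links. On ambiguous samples, each class $k$ has a hidden variable $\theta_k\in\Theta\cup\{\bot\}$.

- If $\theta_k=\bot$, then $\pi_m^k<1/2$ for all $m$.
- Otherwise $\pi_m^k=h_m(V_m^k)$. Given $a=1$, $\theta_k$ and $\mathbf 1_{y=k}$, the variables $V_1^k,\dots,V_M^k$ are i.i.d. with density $p_{\theta_k}$.

The value $\bot$ marks a class that is out of contention. The distribution of the evidence and the dependence between classes are unrestricted. The links let each member be miscalibrated in its own way. The members' errors may be strongly correlated, because the shared evidence can favor a wrong class.

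Define measures on $\Theta$ by
$$\nu(\cdot)=\sum_kP(a=1,\ \theta_k\in\cdot),\qquad \nu_1(\cdot)=\sum_kP(a=1,\ \theta_k\in\cdot,\ y=k).$$
Then $e=d\nu_1/d\nu$ is the probability that a class with given evidence is correct.

**Assumption 2.** (Hardness Assumption)

(i) The function $e$ has a nondecreasing version $\Theta\to[0,1]$ and is not $\nu$-a.e. constant.

(ii) There are $r_0\le r_1$ such that, almost surely, $P(y\ne f_*\mid a=0,\kappa_*)\le r_0$ and $P(y\ne f_*\mid a=1,\kappa_*)\ge r_1$.

**Assumption 3.** (Confidence Assumption) If $P(a=0)>0$, there is $\tau\in[1/2,1)$ such that $\kappa_*\in[\tau,1)$ on definite samples and
$$P(\kappa_E\ge t\mid a=1)\le P(\kappa_*\ge t\mid a=1)\qquad\text{for all }t\ge\tau.$$

Assumptions 2(ii) and 3 serve only to accommodate definite samples, and they are vacuous when there are none. Under (D1) and (D3), the last inequality holds automatically for $\tau$ near 1, by [1, Lemma 1]. That definite samples have confidence near 1 is an experimental finding of [1], whose authors suggested using it in future theory.

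### 5.3 The Ensemble Is Steeper over Ambiguous Samples

For $s,t\in(0,1)$ and i.i.d. $V_1,\dots,V_M\sim p_\theta$, let
$$A_t(\theta)=P_\theta\Big(\frac1M\sum_mh_m(V_m)>t\Big),\qquad B_s(\theta)=P_\theta\big(h_*(V_*)>s\big).$$
By (1), $B_s'(\theta)=J_\theta(B_s(\theta))$.

**Lemma 1.** *Under the pair condition, for all $t$ and $\theta$,*
$$A_t'(\theta)>J_\theta(A_t(\theta)).\tag{3}$$
*Consequently, if $A_t(\theta_0)=B_s(\theta_0)$, then $A_t<B_s$ to the left of $\theta_0$ and $A_t>B_s$ to the right.*

### 5.4 An Exact Formula for the Gain over Ambiguous Samples

For $i\in\{*,E\}$, define the accepted mass and the error mass of ambiguous samples:
$$c_i(t)=P(a=1,\ \kappa_i\ge t),\qquad L_i(t)=P(a=1,\ \kappa_i\ge t,\ y\ne f_i).$$

**Lemma 2.** *Suppose that Assumptions 1 and 2(i) and the pair condition hold. Let $s,t\in[1/2,1)$ satisfy $c_E(t)=c_*(s)$. Then $A_t-B_s$ has a unique zero $\theta_0$, and*
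$$L_*(s)-L_E(t)=\Gamma(t,s):=\int|A_t-B_s|\,|e-e(\theta_0)|\,d\nu>0.$$

### 5.5 Main Result

**Theorem 1.** *Suppose that Assumptions 1–3 and the pair condition hold. Let*
$$\phi_0=\min\{\phi_E(1/2),\ \phi_*(1/2)\}.$$
*Then for every $M\ge2$ and every $\phi\in(0,\phi_0]$,*
$$\phi_E(t_E)=\phi_*(t_*)=\phi\ \Longrightarrow\ R_E(t_E)<R_*(t_*).$$
*For $K=2$ we have $\phi_0=1$, so the ensemble is strictly better at every coverage.*

The proof also bounds the gap. The thresholds may be taken in $[1/2,1)$. Let $\Delta=c_*(t_*)-c_E(t_E)$, and let $s$ solve $c_*(s)=c_E(t_E)$. Then $\Delta\ge0$ and
$$R_*(t_*)-R_E(t_E)\ \ge\ \frac{(r_1-r_0)\Delta+\Gamma(t_E,s)}{\phi}.\tag{4}$$
The first term is the mechanism of [1]: the ensemble exchanges ambiguous samples for definite ones. It vanishes once both models accept all definite samples. The second term comes from better decisions among ambiguous samples, and it stays positive.

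Next consider *one-vs-all heads*, whose scores $\pi_m^k\in(0,1)$ need not sum to one. Averaging, prediction and confidence are defined as before. Here the restriction to thresholds of at least $1/2$ disappears.

**Theorem 2.** *Let $K\ge2$, $M\ge2$ and $\pi_m^k=h_m(V_m^k)$. Suppose that, given $y$ and a hidden vector $\boldsymbol\theta\in\Theta^K$, all $V_m^k$ are independent with densities $p_{\theta_k}$ from a noise family satisfying the pair condition. Suppose also that $P(y=k\mid\boldsymbol\theta)=e(\theta_k)$ for a strictly increasing $e$, and that $P(\theta_1=\dots=\theta_K)<1$. Then $R_E(t_E)<R_*(t_*)$ whenever $\phi_E(t_E)=\phi_*(t_*)\in(0,1]$.*

Finally, Theorem 1 is sharp in two respects.

**Theorem 3.** *Let $M\ge2$ and $K=3$.*

*(a) For every noise family that violates the pair condition, some problem satisfying Assumptions 1–3 has a coverage in $(0,\phi_0]$ at which the ensemble is worse than every member.*

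*(b) For every $\epsilon>0$, some problem satisfying all hypotheses of Theorem 1 has thresholds $t_E,t_*\in(1/2-\epsilon,1/2)$ with equal coverage and $R_E(t_E)>R_*(t_*)$.*

Thus a noise family guarantees the conclusion of Theorem 1 on all problems satisfying Assumptions 1–3 if and only if it satisfies the pair condition.

## 6 Examples

This section verifies the assumptions in standard noise models. Write $\sigma(v)=1/(1+\exp(-v))$.

**Lemma 3.** *The pair condition holds for the logistic location family. It also holds for every family $p_\theta(v)\propto\exp(b\theta v)\rho(v)$ with $b>0$ and $\rho$ positive and log-concave. It fails for $p_\theta(v)\propto\operatorname{sech}(v-\theta)$.*

So symmetric log-concave additive noise does not suffice by itself.

**Logit Noise.** Let $K=2$ and $\pi_m^1=\sigma((\theta+\varepsilon_m)/T_m)$, with arbitrary temperatures $T_m>0$. Let the $\varepsilon_m$ be i.i.d. centered Gaussian or standard logistic variables, independent of $(\theta,y)$. Assumption 1 holds with $\theta_1=\theta$ and $\theta_2=-\theta$. Assumption 2(i) holds, for example, if $P(y=1\mid\theta)=\sigma(\theta)$ and $P(\theta\ne0)>0$. Hence the ensemble wins at every coverage, for any such distribution of $\theta$.

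**Dirichlet Noise.** Let $K$ be arbitrary and let $\boldsymbol\eta$ be a random point of the open simplex. Given $(\boldsymbol\eta,y)$, let the $\boldsymbol\pi_m$ be i.i.d. $\mathrm{Dir}(\beta\boldsymbol\eta)$, for a fixed $\beta>0$. The logit of $\pi_m^k$ has density proportional to $\exp(\beta\eta_kv)(1+\exp v)^{-\beta}$. So Assumption 1 and Lemma 3 apply with $\theta_k=\eta_k$. Assumption 2(i) holds, for example, if $P(y=k\mid\boldsymbol\eta)=\eta_k$ and $\boldsymbol\eta$ is not almost surely uniform.

**Adding Definite Samples.** Use the logistic example for the ambiguous samples, with $T_m=1$ and $|\theta|\le\Lambda$. Given $\theta$, each $\pi_m^k$ has a density between $\exp(-\Lambda)$ and $\exp(\Lambda)$, and we may take $r_1=\sigma(-\Lambda)$. Add definite samples with constant error rate $r_0<r_1$ and confidence uniform on $[\tau,1)$. For $\tau$ near 1, both (D1)–(D3) and Assumptions 1–3 hold. On these problems, Theorem 1 raises the unspecified $\phi_0$ of [1] to 1.

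## 7 Discussion and Conclusion

We proved that Deep Ensemble beats its members at every coverage for binary problems and for one-vs-all heads, and down to the optimal threshold $1/2$ for multiclass softmax outputs.

The price is a structural assumption on ambiguous samples, together with global versions of the hardness and confidence assumptions. These do not follow from (D1)–(D3), and by Proposition 1(c) no sufficient assumptions could. Their main restriction is that one scalar governs the law of each class score. We have not tested this on trained networks.

For softmax outputs with $K\ge3$, Theorem 3(b) rules out a guarantee at all coverages under our assumptions. Whether the Dirichlet ensemble is always at least as good at the single coverage $\phi=1$ is not settled here.

## A Proofs

### A.1 Proof of Proposition 1

**(a)** Let $g_k$ be the density for class $k$. If $\pi_E^k\ge1-u$, then $(\pi_m^k)_m$ lies in $C_u=[1-Mu,1]^M$. By Hölder's inequality and dominated convergence,
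$$P(\kappa_E\ge1-u\mid a=1)\le Mu\sum_k\|g_k\mathbf 1_{C_u}\|_{M/(M-1)}=o(u).$$
By (D3), $P(a=j,\ \kappa_*\ge1-u)\sim\alpha_ju$ with $0<\alpha_j<\infty$. Let $\bar r_j=\lim_{t\to1^-}R_*(t\mid a=j)$. The two models agree on definite samples, so by (D2),
$$\lim_{t\to1^-}R_E(t)=\bar r_0<\frac{\alpha_0\bar r_0+\alpha_1\bar r_1}{\alpha_0+\alpha_1}=\lim_{t\to1^-}R_*(t).$$
Both coverages are positive at every $t<1$ and zero at $t=1$. Hence a small positive coverage forces both thresholds to be close to 1 from below, which proves (a).

**(b)** Mix three types of samples.

1. With probability $0.1$, the sample is definite, $y=1$, and $\pi_*^1$ is uniform on $(1/2,1)$.
2. With probability $0.45$, it is ambiguous, $y=1$, and the $\pi_m^1$ are i.i.d. uniform on $(1/2,1)$.
3. With probability $0.45$, it is ambiguous, $y=2$, and $1-\pi_m^1=\xi W_m$. Here $\xi$ is uniform on $(0,1/4)$, each $W_m$ is uniform on $(1,2)$, and all are independent.

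The density of $(\xi W_m)_m$ at $z$ is at most $4\int_{\|z\|_\infty/2}^\infty r^{-M}dr=O(\|z\|_\infty^{1-M})$. It has bounded support, so it belongs to $L^q$ whenever $q(M-1)<M$. Conditions (D2) and (D3) hold.

Take the threshold $1-u$ with $u<1/4$. Errors occur exactly on type 3. Its accepted mass lies between $0.9u$ and $1.8u$ for either model. The accepted mass of the other types is $1.1u$ for the member and $0.2u+O(u^M)$ for the ensemble. Thus $\lim R_*\le18/29<9/11\le\lim R_E$, and we conclude as in (a).

**(c)** With probability $\epsilon$, let the sample be definite and correctly classified, with confidence uniform on $(1-\epsilon/2,1)$. Otherwise let $y=1$, and let $(\pi_m^1)_m$ be uniform on the half of $[0,1]^M$ where $\pi_E^1<1/2$.

By the reflection symmetry of the cube, $\kappa_*$ is uniform on $(1/2,1)$ given $a=1$. The conditional density of $\pi_*^1$ is continuous and nonincreasing, so $\lim R_*(t\mid a=1)\ge1/2$. Hence (D1)–(D3) hold.

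The ensemble is wrong on every ambiguous sample, so its correctly classified mass is at most $\epsilon$. On the other hand, $\phi_*(1-\epsilon/2)<2\epsilon$. At coverage at least $2\epsilon$, the member therefore accepts all definite samples. It also accepts the ambiguous samples with $\pi_*^1>1-\epsilon/2$, which have positive mass and are classified correctly. ∎

### A.2 Proof of Lemma 1

Fix $\theta$ and write $J=J_\theta$. For a random variable $Z\in[0,1]$, define
$$D(Z)=\mathbb EJ(Z)+\int_0^1J(P(Z>s))\,ds-J(\mathbb EZ).$$
We first turn the pair condition into an inequality for $D$.

**Lemma 4.** *We have $D(Z)\ge0$. With $c=\mathbb EZ$, the inequality is strict if $P(0<Z<c)>0$ and $P(c<Z<1)>0$.*

*Proof.* A constant $Z$ has $D(Z)=0$. Next fix $c,u\in(0,1)$. Let $Z$ equal $z_1=c+(1-u)d$ with probability $u$, and $z_0=c-ud$ otherwise. Then
$$D(Z)=\psi(d):=uJ(z_1)+(1-u)J(z_0)+dJ(u)-J(c).$$
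The function $\psi$ is strictly concave, and $\psi(0)=0$. At the largest admissible $d$, one of two cases occurs.

- If $z_0=0$, then $d=z_1$ and $c=uz_1$. So $\psi(d)\ge0$ by (2) for $J$.
- If $z_1=1$, then $d=1-z_0$ and $1-c=(1-u)(1-z_0)$. So $\psi(d)\ge0$ by (2) for $J(1-\cdot)$.

Thus $D\ge0$ for all two-point laws, strictly when $0<z_0<z_1<1$.

Now let $Z$ be nonconstant with law $\mu$. For $z_0<c<z_1$, let $\mu_{z_0,z_1}$ be the law on $\{z_0,z_1\}$ with mean $c$. Since $\mathbb E(Z-c)_+=\mathbb E(c-Z)_+$,
$$\mu=\mu(\{c\})\delta_c+\iint_{z_0<c<z_1}\mu_{z_0,z_1}\,\frac{z_1-z_0}{\mathbb E(Z-c)_+}\,\mu(dz_0)\,\mu(dz_1).$$
Every component of this mixture has mean $c$. By Jensen's inequality for $J$ in the middle term of $D$, the value $D(Z)$ is at least the average of $D$ over the components. Both claims follow. ∎

Call $C\subset\mathbb R^n$ an *upper set* if it is closed under increasing any coordinate. For an open upper set $C$ and a vector $V$ with i.i.d. coordinates of density $p_\theta$, put
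$$\mathcal I(C)=\sum_{m=1}^n\mathbb E\,J\big(P(V\in C\mid V_{-m})\big),$$
where $V_{-m}$ omits coordinate $m$.

**Lemma 5.** *We have $\mathcal I(C)\ge J(P(V\in C))$. Moreover, for $n\ge2$ and $Z=P(V\in C\mid V_n)$,*
$$\mathcal I(C)\ge J(P(V\in C))+D(Z).$$

*Proof.* For $n=1$, the first claim is an equality. Let $n\ge2$. Apply the induction hypothesis to the sections of $C$ with $V_n$ fixed. This shows that the first $n-1$ terms of $\mathcal I(C)$ sum to at least $\mathbb EJ(Z)$.

The last term is $\mathbb EJ(W)$, where $W=P(V\in C\mid V_{-n})$. Let $\xi=q_\theta^{-1}(V_n)$, which is uniform on $(0,1)$ and independent of $W$. The sections of $C$ in the last coordinate are open upper half-lines, possibly empty or all of $\mathbb R$. So $V\in C$ exactly when $W>\xi$.

Hence $Z=G(\xi)$, where $G(w)=P(W>w)$. It follows that
$$s\mapsto P(Z>s)=\mathrm{Leb}\{w\in(0,1):G(w)>s\}$$
is the decreasing rearrangement of $W$. Therefore $\mathbb EJ(W)=\int_0^1J(P(Z>s))\,ds$. Adding the two parts gives the second claim, and Lemma 4 gives the first. ∎

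We now prove Lemma 1. Take $C=\{v:\sum_mh_m(v_m)>Mt\}$. Differentiate under the integral sign and apply (1) to each one-dimensional section:
$$A_t'(\theta)=\sum_m\mathbb E_\theta[\ell_\theta(V_m)\mathbf 1_{V\in C}]=\mathcal I(C)\ge J(A_t(\theta))+D(Z).$$
Here $Z=z(V_M)$, where $z(v)=P(S>Mt-h_M(v))$ and $S=\sum_{m<M}h_m(V_m)$.

The variable $S$ has no atoms, so $z$ is continuous. Also, $S$ gives positive mass to every neighborhood of $(M-1)t$. Hence $z(v^-)<z(v^+)$ whenever $h_M(v^-)<t<h_M(v^+)$, and $z$ is not constant. Since $V_M$ has full support, $\inf z<\mathbb EZ<\sup z$. By continuity, $Z$ falls in each of $(0,\mathbb EZ)$ and $(\mathbb EZ,1)$ with positive probability. Lemma 4 gives $D(Z)>0$, which proves (3).

By (1) and (3), $A_t-B_s$ has a positive derivative at each of its zeros. It therefore has at most one zero, and it changes sign there from negative to positive. ∎

### A.3 Proof of Lemma 2

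Consider ambiguous samples. A class with $\theta_k=\bot$ never reaches a threshold of at least $1/2$. The scores of the other classes have no atoms, and at most one class can have a score above $1/2$. So, up to null sets, acceptance is the disjoint union over $k$ of the events that score $k$ exceeds the threshold. On the $k$-th event, the prediction is $k$. By Assumption 1,
$$c_E(t)=\int A_t\,d\nu,\qquad L_E(t)=\int A_t(1-e)\,d\nu.\tag{5}$$
The same formulas hold for the member, with $B_s$ in place of $A_t$.

Thus $\int(A_t-B_s)\,d\nu=0$. Since $\nu\ne0$ and $A_t-B_s$ is continuous on an interval, it has a zero $\theta_0$, which is unique by Lemma 1. Moreover,
$$L_*(s)-L_E(t)=\int(A_t-B_s)\big(e-e(\theta_0)\big)\,d\nu.$$
The integrand is nonnegative by Lemma 1 and the monotonicity of $e$. The first factor vanishes only at $\theta_0$. So a zero integral would force $e=e(\theta_0)$ $\nu$-a.e., contrary to Assumption 2(i). ∎

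### A.4 Proof of Theorem 1

All confidences are below 1 and $\phi>0$, so both thresholds are below 1. Since $\phi\le\phi_0$, raising a threshold that is below $1/2$ to $1/2$ changes its accepted set only by a null set. We may therefore assume $t_E,t_*\in[1/2,1)$.

**Step 1.** We show that $\Delta\ge0$. Let $d(t)=P(a=0,\ \kappa_*\ge t)$. The two models agree on definite samples, so equal coverage gives
$$\Delta=c_*(t_*)-c_E(t_E)=d(t_E)-d(t_*).$$
Suppose that $\Delta<0$. Then definite samples exist and $t_E>t_*$. Also $t_E>\tau$, because $d$ is constant up to $\tau$. Assumption 3 now gives $c_E(t_E)\le c_*(t_E)\le c_*(t_*)$, a contradiction.

**Step 2.** We compare the errors on ambiguous samples. By (5) and its analogue for the member, $c_E(t_E)>0$, and $c_*$ is continuous on $[1/2,1)$ with limit 0 at 1. So some $s\in[t_*,1)$ satisfies $c_*(s)=c_E(t_E)$. The set $\{a=1,\ t_*\le\kappa_*<s\}$ has mass $\Delta$. Assumption 2(ii) and Lemma 2 give
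$$L_*(t_*)\ge L_*(s)+r_1\Delta=L_E(t_E)+\Gamma(t_E,s)+r_1\Delta.$$

**Step 3.** We compare the errors on definite samples. Up to a null set, the ensemble accepts those that the member accepts, together with the set $\{a=0,\ t_E\le\kappa_*<t_*\}$ of mass $\Delta$. This adds error mass at most $r_0\Delta$.

Combining Steps 2 and 3 and dividing by $\phi$ gives (4), whose right side is positive. For $K=2$, every confidence is at least $1/2$, so $\phi_0=1$. ∎

### A.5 Proof of Theorem 2

**Step 1.** We couple the two models. For fixed $\theta$, both $t\mapsto A_t(\theta)$ and $s\mapsto B_s(\theta)$ are decreasing bijections of $(0,1)$. Define $T(t,\theta)$ by
$$B_{T(t,\theta)}(\theta)=A_t(\theta).$$
Then $T$ is strictly increasing in $t$. If $s=T(t,\theta)$ and $\theta'>\theta$, Lemma 1 gives $A_t(\theta')>B_s(\theta')$, so $T(t,\theta')<s$. Thus $T$ is strictly decreasing in $\theta$.

Set $\tilde\pi^k=T(\pi_E^k,\theta_k)$. Given $(\boldsymbol\theta,y)$, these variables are independent and have the same laws as the $\pi_*^k$. We may therefore use them as the member's scores.

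**Step 2.** We treat rejection as an extra class. If $\phi=1$, skip this step. Otherwise $t_E,t_*\in(0,1)$, and equal coverage means
$$\mathbb E\prod_k\big(1-A_{t_E}(\theta_k)\big)=\mathbb E\prod_k\big(1-B_{t_*}(\theta_k)\big).$$
So $A_{t_E}-B_{t_*}$ is neither everywhere positive nor everywhere negative, and it has a zero $\theta_0$.

Add a class 0 with evidence $\theta_0$ and scores $\pi_E^0=t_E$ and $\tilde\pi^0=t_*=T(t_E,\theta_0)$. Almost surely, each model rejects exactly when class 0 has its largest score.

**Step 3.** We compare the selected classes. Let $k=\arg\max_j\pi_E^j$ and $l=\arg\max_j\tilde\pi^j$. Ties have probability zero. If $k\ne l$ and $\theta_k\le\theta_l$, the monotonicity of $T$ gives $\tilde\pi^k>\tilde\pi^l$, a contradiction. Hence $\theta_k>\theta_l$ whenever $k\ne l$.

This event has positive probability. Indeed, suppose that $\theta_i>\theta_j$ for two real classes, and choose $t\in(0,1)$ above $t_E$. Then $T(t,\theta_i)<T(t,\theta_j)$. With positive conditional probability, $\pi_E^i$ is the largest score and both $\pi_E^i$ and $\pi_E^j$ are so close to $t$ that $\tilde\pi^i<\tilde\pi^j$.

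The two models select class 0 equally often, so its contributions cancel below:
$$\phi\,\big(R_*(t_*)-R_E(t_E)\big)=\mathbb E\big[e(\theta_k)-e(\theta_l)\big]>0.\qquad∎$$

### A.6 Proof of Theorem 3

**(a)** Suppose that (2) fails at $\theta_0$. It can only fail with $u,w\in(0,1)$. By (1) and the product rule, there is then a set $C$ of the form
$$\{v_1>b_1\text{ and }v_2>b_2\}\qquad\text{or}\qquad\{v_1>b_1\text{ or }v_2>b_2\}$$
such that $A(\theta)=P_\theta(V\in C)$ satisfies $A'(\theta_0)<J_{\theta_0}(A(\theta_0))$.

Choose $b$ so that $B(\theta)=P_\theta(V_1>b)$ equals $A$ at $\theta_0$. Then $A'(\theta_0)<B'(\theta_0)$, so there are $\theta_-<\theta_+$ with
$$A(\theta_-)>B(\theta_-),\qquad A(\theta_+)<B(\theta_+).\tag{6}$$

Take sequences of links converging almost everywhere to $0.6+0.2\cdot\mathbf 1_{v>b_m}$ for $m=1,2$, and to $0.6$ for $m>2$. Put $t_E=0.6+0.3/M$ in the "and" case and $t_E=0.6+0.1/M$ in the "or" case. By dominated convergence, $A_{t_E}(\theta_\pm)\to A(\theta_\pm)$. Fix links far enough along the sequence that (6) holds with $A_{t_E}$ in place of $A$, and that $h_m(b)>1/2$ for every $m$. Set $t_*=h_*(b)$.

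Let all samples be ambiguous, with $\theta_1\in\{\theta_-,\theta_+\}$, $\theta_2=\theta_3=\bot$, and $\pi_m^2=\pi_m^3=(1-\pi_m^1)/2$. Let $y=1$ at $\theta_+$ and $y=2$ at $\theta_-$. By (6), there are positive weights on $\theta_\pm$ that equalize the coverages.

Assumptions 1–3 hold, and both thresholds exceed $1/2$. The errors are exactly the acceptances at $\theta_-$, so the ensemble has the larger risk.

**(b)** We use the Dirichlet model of Section 6, with $P(y=k\mid\boldsymbol\eta)=\eta_k$ and no definite samples. Fix $c$ with $\max\{1/3,\ 1/2-\epsilon\}<c<1/2$. For a small $\delta>0$, let $\boldsymbol\eta$ take the two values
$$\boldsymbol\eta^{\rm I}=(c,\ c,\ 1-2c),\qquad \boldsymbol\eta^{\rm II}=\Big(c+\delta,\ \tfrac{1-c-\delta}2,\ \tfrac{1-c-\delta}2\Big).$$

**Step 1.** We compute exponential rates as $\beta\to\infty$. The density of $\mathrm{Dir}(\beta\boldsymbol\eta)$ with respect to $\mathrm{Dir}(\boldsymbol\eta)$ is proportional to $\exp(-(\beta-1)\mathrm{KL}(\boldsymbol\eta\|\mathbf q))$. Let $C$ be a convex set with nonempty interior in the simplex. Laplace's method gives
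$$-\tfrac1\beta\log P(\boldsymbol\pi_*\in C\mid\boldsymbol\eta)\to\inf_{\mathbf q\in C}\mathrm{KL}(\boldsymbol\eta\|\mathbf q).$$
For the ensemble, the rate is the infimum of $\sum_m\mathrm{KL}(\boldsymbol\eta\|\mathbf q_m)$ over tuples with mean in $C$. By convexity, this is $M$ times the member's rate.

Write $\mathrm{kl}$ for binary relative entropy. At a threshold $t\in(1/3,c)$, the member's rejection probability has rate $\mathrm{kl}(2c\|2t)$ on type I and $\mathrm{kl}(c+\delta\|t)$ on type II. The lower bounds follow by merging two classes. They are attained at the boundary points $(t,t,1-2t)$ and $(t,\frac{1-t}2,\frac{1-t}2)$, respectively.

By Pinsker's inequality, the event of predicting a class outside $\arg\max_k\eta_k$ has rate at least some $\gamma>0$, for both models and both types. The constant $\gamma$ depends only on $c$.

**Step 2.** We choose the thresholds. For $b\in(0,1)$, Taylor expansion gives
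$$F_b(u):=\mathrm{kl}\big(b\,\|\,b(1-u)\big)=\frac{bu^2}{2(1-b)}\Big[1+\frac{2u}3\cdot\frac{1-2b}{1-b}+O(u^2)\Big].$$
The fraction $(1-2b)/(1-b)$ is strictly decreasing in $b$. So $F_{2c}/F_c$, which is analytic at 0, is strictly decreasing near 0.

Take a small $u_*>0$, and let $u\in(0,u_*)$ solve $MF_c(u)=F_c(u_*)$. Then $MF_{2c}(u)>F_{2c}(u_*)$. Choose $u_E$ slightly below $u$, and then choose $\delta$ small. With $t_i=c(1-u_i)$, we obtain
$$M\,\mathrm{kl}(2c\|2t_E)>\mathrm{kl}(2c\|2t_*),\qquad M\,\mathrm{kl}(c+\delta\|t_E)<\mathrm{kl}(c+\delta\|t_*).\tag{7}$$
If $u_*$ and $\delta$ are small enough, all four rates are below $\gamma$, and both thresholds exceed $\max\{1/3,\ 1/2-\epsilon\}$.

**Step 3.** We equalize the coverages. Let $\Delta_{\rm I}$ be the member's rejection probability minus the ensemble's on type I. Let $\Delta_{\rm II}$ be the ensemble's minus the member's on type II. By (7), both are positive for large $\beta$, and both have rates below $\gamma$.

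Weight the two types so that $w_{\rm I}\Delta_{\rm I}=w_{\rm II}\Delta_{\rm II}=:\omega$. The coverages are then equal. Predictions outside $\arg\max_k\eta_k$ have total mass $o(\omega)$. The member's mass of accepted correct predictions therefore exceeds the ensemble's by
$$(c+\delta)\omega-c\omega+o(\omega)=\delta\omega+o(\omega),$$
which is positive for large $\beta$. ∎

### A.7 Proof of Lemma 3

The three scores are $2\sigma(v-\theta)-1$, $b(v-\mathbb E_\theta V)$ and $\tanh(v-\theta)$. Each is strictly increasing in $v$. The densities decay exponentially, locally uniformly in $\theta$, so the integrability requirement holds.

For the logistic family, $J(u)=u(1-u)$, and (2) reduces to $(1-u)(1-w)\ge0$.

For the exponential family, put
$$g(s)=\exp(s)\,J_\theta(\exp(-s))=b\int_0^\infty\big(q_\theta(\exp(-s-r))-\mathbb E_\theta V\big)\exp(-r)\,dr,\qquad s\ge0.$$
A log-concave density has a log-concave survival function. So $s\mapsto q_\theta(\exp(-s))$ is the inverse of an increasing convex function, and is concave. Thus $g$ is concave with $g(0)=0$, and hence subadditive. This is (2) for $J_\theta$. The same argument applied to $-V$ gives (2) for $J_\theta(1-\cdot)$.

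For the hyperbolic secant family, $J(u)=\sin(\pi u)/\pi$. At $u=w=1-\epsilon$, the left side of (2) is $2\epsilon-\epsilon^2+O(\epsilon^3)$, and the right side is $2\epsilon-2\epsilon^2+O(\epsilon^3)$. So (2) fails for small $\epsilon$. ∎
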